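# Turnover of Silent Synapses in Optimal Learning near Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear perceptron with $N$ excitatory and inhibitory synapses can fit a time-dependent signal up to a load of 0.5, and its optimal weights leave half of the synapses silent. I ask whether it is the same half from one time step to the next, and how long a newly recruited synapse stays active. I prove that at capacity a single time step switches $(3Z^2/\pi^2)^{1/3}N^{2/3}$ synapses to leading order, where $Z$ is the standardized prediction error on that step. The history of a switching synapse follows the sign of a fractional Brownian motion with Hurst index $1/3$, run on a clock that accumulates squared prediction errors. As a consequence, the fraction of recruited synapses that survive $k$ steps decays like $k^{-2/3}$. When the perceptron is much more than $N^{2/3}$ steps from capacity, the index becomes $1/2$ and the decay becomes $k^{-1/2}$. These laws do not depend on the power spectrum or on the fraction of excitatory synapses.

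## Introduction

Optimal storage under Dale's law forces a finite fraction of synapses to have zero weight. This prediction has been compared with the many silent contacts onto cerebellar Purkinje cells [1,2]. Ingrosso [3] extended it to a linear perceptron that maps temporally correlated excitatory and inhibitory inputs onto an analog output. With a learned bias, his replica calculation gives a capacity of 0.5 and a silent fraction of one half, whatever the power spectrum.

These results describe a snapshot. A signal arrives one step at a time, and each step moves the optimum. The silent fraction stays at one half while the identity of the silent synapses changes. This turnover is of biological interest, since individual synapses can be followed over time and their survival curves measured [4].

The usual high-dimensional theory does not resolve the question. Replica calculations and their rigorous counterparts [5–7] determine proportions of synapses, and one step changes a vanishing proportion. Linear response around a fixed active set fails at capacity, where it gives the wrong exponent. The closest earlier ideas I know come from other disordered systems. Aldous and Percus [8] found, numerically and by the cavity method, that the cost of leaving an optimum grows cubically with distance in several random optimization problems. Avalanches at jamming have been studied by replica theory and by simulation [9,10]. I am not aware of an earlier limit theorem for the effect of one constraint at a capacity threshold, or for the resulting histories of the active set.

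In this work, I determine both for the model of [3]. The Results section gives the number of synapses that switch in a few steps, then their histories, then their lifetimes. The Discussion states the scope of the results, and the Methods section contains the proofs.

## Results

### Learning one step at a time

As in [3], the inputs are $x_{i\mu}=\bar x_i+\sigma_i\xi_{i\mu}$ for $1\le i\le N$, and the target is $y_\mu=\bar y+\sigma_y\delta y_\mu$, with $\sigma_i,\sigma_y>0$. The processes $\xi_1,\dots,\xi_N,\delta y$ are independent centered Gaussian processes with a common, arbitrary, positive definite covariance $C_{\mu\nu}$. Each weight has a prescribed sign.

The task is *feasible at time $M$* if some admissible weights and some bias $b$ satisfy

$$\sum_i w_ix_{i\mu}+b=y_\mu,\qquad 0\le\mu\le M .$$

Among these weights, $w(M)$ minimizes $\sum_i\sigma_i^2w_i^2$. When the $\sigma_i$ are equal, it is the limit of the optimum of [3] as the regularization vanishes. A synapse is *active* if its weight is nonzero, and *silent* otherwise.

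We measure the distance to capacity by $D=N/2-M$. Throughout, $N\to\infty$ and

$$-C_0\sqrt N\le D\le N/(\log N)^3 \tag{1}$$

for a constant $C_0$. The probability of feasibility is then bounded away from zero.

Let $Z_j$ be the error that $w(M+j-1)$ makes on step $M+j$, standardized as in Methods. The $Z_j$ are independent standard normal variables. They define a clock,

$$V_0=0,\qquad V_j=Z_1^2+\dots+Z_j^2 .$$

### Turnover in a few steps

**Theorem 1.** *Fix $\Delta\ge1$ and condition on feasibility at time $M$. With probability tending to one, the task is feasible at time $M+\Delta$. The number $T$ of synapses that are active at exactly one of these two times satisfies*

$$\frac{\pi^2T^2}{N^2}\Big(D+\frac T3\Big)-V_\Delta\longrightarrow0\quad\text{in probability.} \tag{2}$$

There are two regimes, and Eq (2) gives the crossover between them:

$$T\sim\Big(\frac{3V_\Delta}{\pi^2}\Big)^{1/3}N^{2/3}\quad(D\ll N^{2/3}),\qquad\quad T\sim\frac N\pi\sqrt{\frac{V_\Delta}D}\quad(D\gg N^{2/3}).$$

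The second expression is what linear response predicts. Extrapolated into the window $D\asymp\sqrt N$, where feasibility is lost, it would give $N^{3/4}$. The term $T/3$ cuts off this growth: the switching synapses themselves supply the degrees of freedom needed to absorb the new step.

### Synaptic histories

The pairwise counts in Theorem 1 do not say which synapses switch repeatedly. To describe this, fix $k$. The *history* of a synapse is $s=(s_0,\dots,s_k)\in\{+,-\}^{k+1}$, where $s_j=+$ if it is active at time $M+j$. Let $n_s$ be the number of synapses with history $s$. Set

$$(H,\vartheta)=\begin{cases}\big(1/3,\ (3\pi/N)^{1/3}\big)&\text{if }D\ll N^{2/3},\\ \big(1/2,\ D^{-1/2}\big)&\text{if }D\gg N^{2/3}.\end{cases}$$

Let $B_H$ be a fractional Brownian motion, that is, a centered Gaussian process with $B_H(0)=0$ and $\mathbb E(B_H(a)-B_H(a'))^2=|a-a'|^{2H}$. Take it independent of the clock, and put $X_j=B_H(V_j)$.

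**Theorem 2.** *In either regime, for every nonconstant history $s$,*

$$\frac{\mathbb E[n_s\mid\text{feasible at time }M+k]}{N\vartheta}\longrightarrow\frac1{\sqrt{2\pi}}\ \mathbb E\,\mathrm{Leb}\{x\in\mathbb R:\ \operatorname{sgn}(x+X_j)=s_j\text{ for }0\le j\le k\}. \tag{3}$$

A synapse near threshold therefore behaves as if it carried a hidden variable $x+X_j$, with a uniformly spread starting point, and were active whenever that variable is positive. At capacity $H<1/2$, so successive increments are negatively correlated. This memory arises although the $Z_j$ are independent, and although $w(M)$ is defined without reference to earlier optima.

### Lifetime of a recruited synapse

A synapse is *recruited* if it is silent at time $M$ and active at time $M+1$. Let $\mathcal S_H(k)$ be the limit of the expected number of recruited synapses that stay active through time $M+k$, divided by the expected number recruited. Expectations are conditional as in Theorem 2.

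**Corollary 3.** *Let $m_k=\mathbb E\max_{0\le j\le k}X_j$. Then $\mathcal S_H(k)=(m_k-m_{k-1})/m_1$. As $k\to\infty$,*

$$\mathcal S_{1/3}(k)\sim\frac{\sqrt{2\pi}\ \mathbb E\max_{[0,1]}B_{1/3}}{3\,\mathbb E|Z_1|^{2/3}}\;k^{-2/3},\qquad\quad \mathcal S_{1/2}(k)\sim\sqrt{\frac{\pi}{2}}\;k^{-1/2}.$$

The exponent $1-H$ is Molchan's persistence exponent for fractional Brownian motion [11]. The derivation through expected maxima follows the idea of [12].

## Discussion

The silent fraction is one half at every feasible load, so it says nothing about how full the memory is. Turnover does. Close to capacity, each step switches more synapses, and recruited synapses are lost faster. Lifetimes have power-law tails in both regimes, without any heterogeneity in the synapses or long memory in the signals. The power spectrum drops out because an exact fit depends only on the innovations of the signals.

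The theorems concern exact fitting of Gaussian signals whose inputs and output share a covariance. They do not cover a fixed positive regularization or the error regime above capacity, where I expect the spectrum to matter. Theorem 1 holds in probability, whereas Theorem 2 concerns expected counts. In Corollary 3, the limit $N\to\infty$ is taken before $k\to\infty$.

## Methods

### Reduction and notation

Subtract the equation for step $0$ from all the others. This removes the bias and the means. Rescale the weights by $\sigma_i/\sigma_y$ and absorb their signs into the inputs, whose law is symmetric. Then multiply the equations by the inverse Cholesky factor of the common covariance of the differences. This matrix is lower triangular, so it preserves the solution set at every time. The problem becomes

$$w(M)=\arg\min\{|w|^2:\ w\ge0,\ Aw=y\},$$

where $(A,y)$ consists of the first $M$ of a sequence of independent standard Gaussian rows $\tilde a_\mu\in\mathbb R^{N+1}$. With $\tilde w=(w,-1)$, the standardized errors are

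$$Z_j=\langle\tilde a_{M+j},\tilde w(M+j-1)\rangle/|\tilde w(M+j-1)| .$$

Write $a_\pm=\max(\pm a,0)$, coordinatewise for vectors, and set

$$L=\log N,\qquad\theta_N=(D_++N^{2/3})^{-1/2},\qquad\Phi(\omega)=\omega^2\Big(D+\frac{N\omega}{3\pi}\Big).$$

By (1), we have $L\sqrt N=o(N\theta_N)$, $N\theta_N^3\le1$ and $\Phi(\theta_N)\asymp1$. For $\omega\gtrsim\theta_N$, we also have $\omega\Phi'(\omega)\asymp\Phi(\omega)\gtrsim N\omega^3$.

"W.o.p." (with overwhelming probability) means outside an event whose probability is smaller than every power of $1/N$. Terms $o(\cdot)$ are bounded by deterministic sequences, uniformly in the variables on which we condition.

### The optimum at a fixed time

A vector $w$ is optimal exactly when $Aw=y$ and $w=u_+$, where $u=A^T\lambda$ for some multiplier $\lambda$. Write

$$S=\operatorname{supp}w,\qquad K=|S|,\qquad Q=|w|^2=\langle\lambda,y\rangle,\qquad v=u_- .$$

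Almost surely on feasibility, $K\ge M$ and the submatrix $A_S$ has full row rank. Hence $\lambda$ is unique and equals $\lambda_S=(A_SA_S^T)^{-1}y$.

**Lemma 4.**

*(a) Every set $S$ with $|S|\ge M$ is the support with probability $2^{-N}$.*

*(b) Given $S$, there are chi-square variables with the indicated degrees of freedom such that*

$$Q=\frac{\chi^2_M}{\chi^2_{K-M+1}},\qquad|\lambda|^2=\frac{Q^2}{\chi^2_M}\Big(1+\frac{\chi^2_{M-1}}{\chi^2_{K-M+2}}\Big),\qquad|v|^2=|\lambda|^2\chi^2_{N-K}.$$

*(c) Given $S,|\lambda|,|w|,|v|$, the directions of $w$ and $v$ are independent and uniform among positive unit vectors on $S$ and $S^c$. Rotate the equations so that $\lambda$ points along the first one. Given $(\lambda,u)$, any event concerning the other $M-1$ rows of $(A,y)$ has probability at most $N\sqrt{P_0}$, where $P_0$ is its probability for independent standard Gaussian rows in $\tilde w^\perp$.*

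*Proof.* (a) We use the sign-flip argument of Wendel [13]; see also [14]. The support is $S$ exactly when $A^T\lambda_S$ is positive on $S$ and nonpositive elsewhere. Almost surely no coordinate of this vector vanishes. Flipping column $i$ leaves $\lambda_S$ unchanged and flips only coordinate $i$. Thus exactly one of the $2^N$ flips gives support $S$. Since flips preserve the law of $A$, this proves (a). It also shows that flip-invariant statistics keep their unconditioned law.

(b) The matrix $W=A_SA_S^T$ is Wishart and independent of $y$. Rotate $y$ onto the first axis. Then $Q=|y|^2(W^{-1})_{11}$ and

$$(W^{-2})_{11}=(W^{-1})_{11}^2\,(1+|W_{22}^{-1}W_{21}|^2).$$

The standard Wishart identities give the first two formulas. The third holds because $A_{S^c}$ is independent of $\lambda_S$.

(c) Change variables from $y$ to $\lambda=W^{-1}y$. On the sign event, the density of $(A,\lambda)$ is proportional to $\exp(-\frac12\|A\|_F^2-\frac12|W\lambda|^2)\det W$.

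After the rotation, write $a=u/|\lambda|$ for the first row of $A$ and $B$ for the others. Then

$$W\lambda=(\langle a,w\rangle,Bw),\qquad\det W=|a_S|^2\det(B_S\Pi B_S^T),$$

where $\Pi$ projects $\mathbb R^S$ onto $w^\perp$. After integrating out $B$, the density depends on $a$ only through its signs and its two partial norms. This gives the uniform directions.

Given $(\lambda,u)$, the exponential factor makes the rows of $(B,Bw)$ standard Gaussian in $\tilde w^\perp$. Under that law, $\det(B_S\Pi B_S^T)$ is a product of independent $\chi^2_j$ with $K-M+1\le j\le K-1$. Its second moment divided by its squared mean is

$$\frac{K(K+1)}{(K-M+1)(K-M+2)}\le N^2 .$$

Cauchy–Schwarz finishes the proof. ∎

Call time $M$ *regular* if the task is feasible and $K-M\ge N^{0.1}$. By (a), the probability of being feasible but not regular is $O(N^{-0.4})$, and it is superpolynomially small if $D\ge N^{0.6}$. In all cases it is $o(\theta_N)$.

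On regularity, w.o.p. $K=N/2+O(L\sqrt N)$. With $\kappa=L/\sqrt{K-M}$, part (b) also gives, w.o.p.,

$$Q=\frac{(1+O(\kappa))M}{K-M},\qquad\frac{|v|}{|w|}=\frac{(1+O(\kappa))\sqrt{K(N-K)}}{K-M},\qquad|\lambda|^2\sim\frac{2Q^3}N,\qquad|v|^2\sim\frac{N|\lambda|^2}2. \tag{4}$$

### The local problem

Primes refer to time $M+\Delta$. Put

$$\chi_j=\langle\tilde a_{M+j},\tilde w\rangle/|\tilde w|,\qquad\chi^2=\sum_{j\le\Delta}\chi_j^2,\qquad\varrho^2=(1+1/Q)\chi^2 .$$

We condition on $S,|\lambda|,|w|,|v|$ and the $\chi_j$. We assume that $M$ is regular, that the preceding estimates hold, and that $\chi\le L$. In particular, $\varrho\sim\chi$.

Rescale $w$ and $v$ so that their norms become independent chi variables with $K$ and $N-K$ degrees of freedom. By Lemma 4(c), this produces a standard Gaussian vector $z\in\mathbb R^N$, conditioned to be positive exactly on $S$, and scalars $\beta,\eta>0$ with

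$$z_+=\beta w,\qquad z_-=\eta\beta v .$$

W.o.p. $|z_\pm|^2=N/2+O(L\sqrt N)$. Hence (4) gives

$$N\eta/2=D+O(L\sqrt N),\qquad N\eta\asymp\beta^2\asymp K-M,\qquad\eta\beta|\lambda|\sim1. \tag{5}$$

Set $p=\beta\tilde w=(z_+,-\beta)$ and define

$$\ell(d)=\frac{\langle z_-,d\rangle}{\eta|p|^2},\qquad e(d)=(d,\beta\ell(d)),\qquad\mathcal D=\{d\ge-z_+:\ \langle z_+,d\rangle=\beta^2\ell(d)\}.$$

On $\mathcal D$ we have $e(d)\perp p$ and $\ell(d)\ge0$.

The first rotated equation reads $\langle u,x\rangle=Q$. Decomposing $(x,-1)$ along $p$ and $p^\perp$ shows that its nonnegative solutions are exactly

$$(x,-1)=\frac{p+e(d)}{\beta(1-\ell(d))},\qquad d\in\mathcal D,\quad\ell(d)<1 .$$

The remaining $m=M-1+\Delta$ equations become

$$\Gamma e(d)=r .$$

Here $\Gamma$ is the restriction of their rows to $p^\perp$, and $r=-|p|(0,\dots,0,\chi_1,\dots,\chi_\Delta)$. Thus $|r|^2=|z_+|^2\varrho^2$. By Lemma 4(c), any w.o.p. statement may be proved with $\Gamma$ standard Gaussian.

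Define the rescaled excess cost and its convex approximation by

$$R(d)=\tfrac12\eta\beta^2(|x|^2-Q),\qquad J(d)=\tfrac12\eta|d|^2+\langle z_-,d\rangle .$$

Expansion gives $R=(J-\frac12\eta|z_+|^2\ell^2)/(1-\ell)^2$. Since $\eta|z_+|^2\ell\le J$,

$$J\le R\le J/(1-\ell)^2. \tag{6}$$

Suppose that $\theta_N\lesssim\omega\lesssim L\theta_N$ and $J(d)\le\Phi(\omega)$. Then $\ell\lesssim\Phi(\omega)/(K-M)$. Moreover, $\Phi(\omega)\lesssim\omega^2(K-M)+N\omega^3$ and $N\omega^3\lesssim L^3$. These bounds imply

$$\ell=o(1),\qquad R=J+o(N\omega^3),\qquad\beta^2\ell^2=o(N\omega^3),\qquad\beta^2\ell=o(N\omega^2). \tag{7}$$

We use the Gaussian min-max inequality [5; 6, Theorem II.1(i)]. For compact sets $U,U'$, a continuous function $f$, and independent standard Gaussian $\Gamma,g,h$, it states that

$$\mathbb P\Big(\min_{e\in U}\max_{\nu\in U'}\big[\nu^T\Gamma e+f(e,\nu)\big]<c\Big)\le2\,\mathbb P\Big(\min_{e\in U}\max_{\nu\in U'}\big[|e|\langle h,\nu\rangle+|\nu|\langle g,e\rangle+f(e,\nu)\big]\le c\Big).$$

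Take standard Gaussian vectors $\tilde g=(g,g_0)\in\mathbb R^{N+1}$ and $h\in\mathbb R^m$, and set

$$G(e)=\big|\,|e|h-r\,\big|-\langle\tilde g,e\rangle .$$

Apply the inequality with $U'$ the unit sphere. Then apply it with the roles of $e$ and $\nu$ exchanged, using $\min\max\ge\max\min$. For compact $U\subset p^\perp$, this gives

$$\mathbb P(r\in\Gamma U)\le2\,\mathbb P\big(\min_UG\le0\big), \tag{8}$$

$$\mathbb P\Big(\max_{|\nu|=1}\min_{e\in U}\langle\nu,\Gamma e-r\rangle>c\Big)\le2\,\mathbb P\big(\min_UG\ge c\big). \tag{9}$$

We apply these conditionally on $z$. Below, we assume the w.o.p. bounds

$$|h|^2=m+O(L\sqrt N),\qquad|\langle h,r\rangle|\le L|r|,\qquad|g_0|\le L,\qquad|g|^2\le2N .$$

They imply, uniformly in $e$,

$$\big|\,|e|h-r\,\big|^2=\big(1+O(L/\sqrt N)\big)\big(m|e|^2+|r|^2\big). \tag{10}$$

### Trial solutions

**Lemma 5.** *Let $\omega$ be a function of the conditioning variables, with $\theta_N\lesssim\omega\lesssim L\theta_N$ and $\varrho^2\lesssim\Phi(\omega)$. W.o.p., for every unit vector $\nu$ there is $d\in\mathcal D$ with $\ell(d)=o(1)$ and*

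$$R(d)\le\tfrac12\Phi(\omega)+o(N\omega^3),\qquad\langle\nu,\Gamma e(d)-r\rangle\le(1+o(1))\frac{\varrho^2-\Phi(\omega)}{2\omega}+o(N\omega^2).$$

*If the last bound is negative, the task is feasible at time $M+\Delta$, and its optimum $d'$ satisfies $R(d')\le\frac12\Phi(\omega)+o(N\omega^3)$.*

*Proof.* Let $d_\omega=(z+\omega g)_+-z_+$. For a single unconditioned coordinate, Gaussian integration gives

$$\mathbb E\,gd_\omega=\frac\omega2,\qquad\mathbb E\,z_\pm d_\omega=\frac{\omega-\arctan\omega}{2\pi},\qquad\mathbb E\,d_\omega^2=\frac{\omega^2}2-\frac{\omega-\arctan\omega}\pi .$$

Coordinatewise, $|d_\omega|\le\omega|g|$ and $0\le z_-d_\omega\le\omega^2g^2$. Apply Bernstein's inequality on $S$ and on $S^c$, using $K=N/2+O(L\sqrt N)$ and $L\sqrt N=o(N\omega)$. W.o.p.,

$$\begin{aligned}\langle g,d_\omega\rangle&=\tfrac12N\omega+o(N\omega^2),&\qquad|d_\omega|^2&=\tfrac12N\omega^2-\tfrac1{3\pi}N\omega^3+o(N\omega^3),\\ \langle z_+,d_\omega\rangle&=o(N\omega^2),&\langle z_-,d_\omega\rangle&=\tfrac1{6\pi}N\omega^3+o(N\omega^3).\end{aligned} \tag{11}$$

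By (5) and $m=N/2-D+O(1)$, it follows that

$$J(d_\omega)=\tfrac12\Phi(\omega)+o(N\omega^3),\qquad m|d_\omega|^2+|r|^2=\tfrac14N^2\omega^2+\tfrac12N\big(\varrho^2-\Phi(\omega)\big)+o(N^2\omega^3). \tag{12}$$

To enforce the equality in the definition of $\mathcal D$, put

$$d^\circ=\zeta(z_++d_\omega)-z_+,\qquad\zeta=\frac{|z_+|^2}{|z_+|^2+\langle z_+,d_\omega\rangle-\beta^2\ell(d_\omega)} .$$

Then $d^\circ\in\mathcal D$. By (7) and (11), $\zeta=1+o(\omega^2)$. Hence (11) and (12) also hold for $d^\circ$. By (7), the last coordinate of $e(d^\circ)$ contributes only to the error terms.

Since $\Phi(\omega)=o(N\omega^2)$, taking square roots in (10) and (12) gives

$$G(e(d^\circ))=(1+o(1))\frac{\varrho^2-\Phi(\omega)}{2\omega}+o(N\omega^2).$$

Apply (9) to the compact convex set

$$U=\{e(d):\ d\in\mathcal D,\ J(d)\le\tfrac12\Phi(\omega)+o(N\omega^3)\},$$

and then use (7). This proves the first claim. If the bound is negative, no hyperplane separates $r$ from $\Gamma U$. Hence $r\in\Gamma U$, which proves the second. ∎

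### Counting switches

For $d\in\mathcal D$, the numbers of newly active and newly silent synapses are

$$N_+(d)=\#\{i\notin S:d_i>0\},\qquad N_-(d)=\#\{i\in S:d_i=-z_i\}.$$

Let $\theta$ be the unique positive root of $\Phi(\theta)=\varrho^2$. If $\chi\asymp1$, then $\theta\asymp\theta_N$.

**Lemma 6.** *Suppose that $\chi\asymp1$, and fix a small $\delta>0$. W.o.p., the task is feasible at time $M+\Delta$, and*

$$|R(d')-\tfrac12\varrho^2|\le\delta^3N\theta^3,\qquad N_\pm(d')=(1+O(\delta))\frac{N\theta}{2\pi}.$$

*Proof.* Apply Lemma 5 with $\Phi(\omega)=\varrho^2+\delta^3N\theta^3$. This gives feasibility and

$$J(d')\le R(d')\le\tfrac12\varrho^2+\delta^3N\theta^3 .$$

We locate $d'$ by excluding sets with (8), as in [7]. Take any $d\in\mathcal D$ with $J(d)\le\frac12\varrho^2+\delta^3N\theta^3$ and $G(e(d))\le0$. Write $d_*=d_\theta$, $t=|d|$ and $t_*=|d_*|$, so that $t_*^2\sim N\theta^2/2$.

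By (7) and (10), there is $\epsilon_N=o(\theta)$ such that

$$\langle g,d\rangle\ge F(t)-o(N\theta^2),\qquad F(t)=(1-\epsilon_N)\sqrt{mt^2+|r|^2}.$$

By (11) and (12), both $F(t_*)$ and $\langle g,d_*\rangle$ equal $N\theta/2+o(N\theta^2)$.

On the set $d\ge-z_+$, the vector $d_*$ minimizes the 1-strongly convex function $\frac12|d|^2+\langle z_--\theta g,d\rangle$. Therefore

$$J(d)-J(d_*)\ge\tfrac12|d-d_*|^2+\theta\langle g,d-d_*\rangle-\tfrac12(1-\eta)(t^2-t_*^2).$$

Combining these estimates gives

$$J(d)-J(d_*)\ge\tfrac12\big[|d-d_*|^2-(t-t_*)^2\big]+\Psi(t)-\Psi(t_*)-o(N\theta^3), \tag{13}$$

where $\Psi(t)=\frac12\eta t^2-t_*t+\theta F(t)$.

The function $\Psi$ is convex. By (5),

$$\Psi'(t_*)=t_*\big(\eta-1+2m/N+o(\theta)\big)=o(\theta)\,t_* .$$

On $[0,2t_*]$, its curvature satisfies

$$\Psi''\gtrsim\frac{|r|^2}{N^2\theta^2}\asymp\frac{\Phi(\theta)}{N\theta^2}\gtrsim\theta .$$

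Thus, for some $c>0$ and all $t\ge0$,

$$\Psi(t)-\Psi(t_*)\ge c\,\theta\min\{(t-t_*)^2,t_*^2\}-o(N\theta^3).$$

The bracket in (13) equals $tt_*|d/t-d_*/t_*|^2$, which is nonnegative. Also $J(d_*)=\frac12\varrho^2+o(N\theta^3)$ by (12). Hence $J(d)\ge\frac12\varrho^2-o(N\theta^3)$, and

$$d=\rho d_*+f,\qquad\rho=t/t_*=1+O(\delta^{3/2}),\qquad|f|^2\lesssim\delta^3N\theta^3 .$$

In particular, only $O(\delta N\theta)$ coordinates have $|f_i|\ge\delta\theta$. For every other coordinate, the following hold.

- If $z_i<0$ and $z_i+\theta g_i\ge2\delta\theta$, then $d_i>0$.
- If $z_i>0$ and $d_i=-z_i$, then $z_i<\theta\big(\delta+(1+\delta)(g_i)_-\big)$. Here we used $(d_*)_i\ge\theta g_i$.

The Gaussian density at zero and $\mathbb E(g_i)_\pm$ both equal $1/\sqrt{2\pi}$. By binomial concentration, each of these two conditions on $(z_i,g_i)$ holds for $(1+O(\delta))N\theta/2\pi$ indices w.o.p. So, for a constant $C$,

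$$N_+(d)>(1-C\delta)\frac{N\theta}{2\pi},\qquad N_-(d)<(1+C\delta)\frac{N\theta}{2\pi},\qquad J(d)>\tfrac12\varrho^2-\delta^3N\theta^3. \tag{14}$$

Consider the points of $\{d\in\mathcal D:J(d)\le\frac12\varrho^2+\delta^3N\theta^3\}$ that violate (14). They form a compact set, because $N_+$ is lower semicontinuous and $N_-$ is upper semicontinuous. This set does not depend on $\tilde g$ or $h$. By (8), w.o.p. it does not contain $d'$.

Finally, $N_+(d')-N_-(d')=K'-K$. By Lemma 4(a), this difference is $O(L\sqrt N)=o(N\theta)$ w.o.p. The one-sided bounds in (14) therefore become two-sided. ∎

**Proof of Theorem 1.** Given feasibility, time $M$ is regular with probability tending to one. The variable $\chi$ has a fixed chi distribution. Lemma 6 therefore gives $\pi T/(N\theta)\to1$ in probability, and so $\Phi(\pi T/N)-\chi^2\to0$.

It remains to replace $\chi^2$ by $V_\Delta$. Since $J(d')=O(1)$, Eqs (5) and (7) give $|e(d')|^2=O(N^{0.9})$. Thus the angle between $\tilde w'$ and $\tilde w$ tends to zero, and the same holds at each intermediate time. The row $\tilde a_{M+j}$ is independent of both $\tilde w(M)$ and $\tilde w(M+j-1)$. Hence $Z_j-\chi_j\to0$ in probability, which proves (2). ∎

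### Rotation of the multiplier

Pad $\lambda$ with zeros, and let $\psi$ be its angle with $\lambda'$.

**Lemma 7.** *Conditional on feasibility at time $M+\Delta$, we have $\psi/\theta\to1$ in probability, and $\psi/\theta_N$ is uniformly integrable.*

*Proof.* Let $\lambda_\perp$ be the component of $\lambda'$ orthogonal to $\lambda$, and put $q=-\eta\beta\lambda_\perp$. For every $x\ge0$,

$$\langle\lambda',A'x-y'\rangle=\langle u',x\rangle-Q'\le\langle w',x\rangle-Q'\le\tfrac12(|x|^2-Q').$$

In local coordinates, this says

$$R(d')\le R(d)+\frac{\langle q,\Gamma e(d)-r\rangle}{1-\ell(d)}. \tag{15}$$

We use (15) with the point supplied by Lemma 5 for $\nu=q/|q|$, choosing $\nu$ arbitrarily if $q=0$.

First take $\omega=C\theta_N(1+\chi)$, with $C$ large enough that $\Phi(\omega)\ge2\varrho^2+1$. Since $R(d')\ge0$, we obtain $|q|\le3\omega$ w.o.p. We also obtain $R(d')\lesssim L^3$, which gives $Q'\sim Q$ by (5).

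If time $M+\Delta$ is also regular, (4) now gives $|\lambda'|\sim|\lambda|$ w.o.p. By (5),

$$\sin\psi=(1+o(1))\,|q| .$$

The angle is acute. Otherwise $\lambda'=-\lambda+o(|\lambda|)$. Since $\|A'\|=O(\sqrt N)$ w.o.p., this would give $u'=-u+o(|v|)$. Then $|w'|\ge(1-o(1))|v|\gg|w|$, contradicting $Q'\sim Q$.

So $\psi\lesssim\theta_N(1+\chi)$, except on an event of probability $o(\theta_N)$ that includes the irregular times. Since $\psi\le\pi$, uniform integrability follows.

Now suppose that $\chi\asymp1$. Lemma 6 gives $R(d')=\frac12\varrho^2+o(1)$. Take $\omega=(1\pm\epsilon)\theta$ with $\epsilon>0$ small and fixed, so that $|\varrho^2-\Phi(\omega)|\asymp1$. Eq (15) becomes

$$\frac{\varrho^2-\Phi(\omega)}2-o(1)\le(1+o(1))\,\frac{|q|}{\omega}\,\frac{\varrho^2-\Phi(\omega)}2 .$$

The two choices of sign give $(1-\epsilon-o(1))\theta\le|q|\le(1+\epsilon+o(1))\theta$. Letting $\epsilon\to0$ proves the convergence. ∎

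### Histories and lifetimes

**Proof of Theorem 2.** We use an exact form of the cavity argument [15]. Remove one synapse, whose input column is $a$.

By Lemma 4(a), the probability that the full problem is feasible at time $M+k$ while the reduced problem is not equals $2^{-N}\binom{N-1}{M+k-1}$. This is $o(\theta_N)$. We may therefore condition on feasibility of the reduced problem.

Let $\lambda_0,\dots,\lambda_k$ be its multipliers at times $M,\dots,M+k$, padded with zeros. Put

$$h_j=\langle a,\lambda_j\rangle/|\lambda_j| .$$

The removed synapse is active in the full problem at time $M+j$ exactly when $h_j>0$. Indeed, if $h_j\le0$, the reduced optimum extended by zero satisfies the full optimality conditions. Conversely, if the synapse is silent, the two problems have the same optimum and the same unique multiplier, so $h_j\le0$.

Given the reduced problem, $(h_j)$ is exactly Gaussian. Its variances are one, and its correlations are $\cos\psi_{ij}$, where $\psi_{ij}$ is the angle between $\lambda_i$ and $\lambda_j$. Apply Lemma 7 to the $N-1$ remaining synapses, together with the last paragraph of the proof of Theorem 1. For $i<j$, this gives

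$$(\psi_{ij}/\vartheta)^2-(V_j-V_i)^{2H}\longrightarrow0\quad\text{in probability},$$

where $V$ is the clock of the reduced problem.

Write $h_j=h_0\cos\psi_{0j}+\vartheta Y_j$. Conditionally, $Y$ is a centered Gaussian vector independent of $h_0$, with $Y_0=0$ and

$$\mathbb E(Y_j-Y_i)^2=(\psi_{ij}/\vartheta)^2+o(1)\quad\text{in probability}.$$

Its conditional covariance thus approaches that of $(B_H(V_j))_j$ given $V$.

Substitute $h_0=\vartheta x$. The conditional probability of history $s$, divided by $\vartheta$, equals

$$\mathbb E_Y\int\frac{e^{-\vartheta^2x^2/2}}{\sqrt{2\pi}}\ \mathbf 1\{\operatorname{sgn}(x\cos\psi_{0j}+Y_j)=s_j\text{ for all }j\}\,dx .$$

For nonconstant $s$, the integration set is a bounded interval whose endpoints are Lipschitz functions of $(Y_j/\cos\psi_{0j})_j$. The displayed quantity therefore converges in distribution to the right side of (3) with the expectation taken over $B_H$ only.

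It is also bounded by $\sum_j\psi_{j-1,j}/(\pi\vartheta)$, because a nonconstant history contains a switch. This bound is uniformly integrable by Lemma 7, so the expectations converge. Summing over the $N$ exchangeable synapses proves (3). ∎

**Proof of Corollary 3.** For the history $(-,+,\dots,+)$, the interval in (3) has length

$$\Big(\min_{1\le j\le k}X_j\Big)_+=\min_{1\le j\le k}X_j-\min_{0\le j\le k}X_j .$$

The process $X$ is symmetric and has stationary increments, so the expectation of this length is $m_k-m_{k-1}$. This proves the formula for $\mathcal S_H$. It also shows that $m_k-m_{k-1}$ is nonincreasing.

Let $\mu_H=\mathbb E\max_{[0,1]}B_H$. Self-similarity and Jensen's inequality give

$$m_k\le\mu_H\,\mathbb EV_k^H\le\mu_Hk^H .$$

Also, $k^{-H}m_k=\mathbb E\max_{j\le k}B_H(V_j/k)$. By the law of large numbers, continuity of $B_H$ and Fatou's lemma, its lower limit is at least $\mu_H$. Hence $m_k\sim\mu_Hk^H$.

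Since the increments are monotone, $m_k-m_{k-1}\sim H\mu_Hk^{H-1}$. Finally, $m_1=\mathbb E|Z_1|^{2H}/\sqrt{2\pi}$ and $\mu_{1/2}=\sqrt{2/\pi}$, which give the stated constants. ∎
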